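\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Stable partial synchronization near a supercritical onset\\
in large finite networks of leaky integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ identical leaky integrate-and-fire neurons, globally coupled
by excitatory $\alpha$-pulses, just beyond the instability of the splay state.
The spectral gap of this state closes as $1/N^2$, so centre-manifold theory
gives no result that is uniform in $N$. We prove that, if the cubic mean-field
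coefficient has the supercritical sign, every sufficiently large network has a
locally attracting, partially synchronous state throughout an interval of
pulse widths whose length does not depend on $N$. The sign condition is proved
for weak coupling at any suprathreshold drive, and for any coupling $g<4/5$ at
sufficiently strong drive. For $4/5<g<1$ and sufficiently strong drive, the
bifurcation is subcritical.
\end{abstract}

\section{Introduction}

Identical, globally coupled neurons need not end up either synchronized or
asynchronous. Van Vreeswijk \cite{vv} found a third possibility in excitatory
networks of leaky integrate-and-fire (LIF) neurons. When the pulses become
narrow enough, the asynchronous or {\it splay} state \cite{av} gives way to
{\it partial synchronization}: the mean field oscillates, although no two
neurons fire together and the neurons do not share its frequency. Mohanty and
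Politi described this regime by a functional equation \cite{mp}. It has since
been found in phase models \cite{rp,pr,cpr} and explored numerically in small
LIF networks \cite{cem}. For the pulse-coupled model, the evidence in these
works comes from simulations and formal calculations. We know of no proof that
partial synchronization is an attractor of the finite network on a parameter
range that survives as the size $N$ grows.

The obstacle lies in the Floquet spectrum of the splay state. Building on
\cite{zlpt,cpt}, Olmi, Politi and Torcini \cite{opt} derived its
short-wavelength part for general discontinuous velocity fields. At wavenumber
$\varphi$ the exponent is proportional to
\begin{equation}\label{sw}
\frac1{N^2}\left(\frac6{1-\cos\varphi}-1\right).
\end{equation}
They later found numerically that the scaling laws of the splay state persist
in periodically forced networks \cite{opt2}. Thus, when one pair of
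multipliers leaves the unit circle, a number of other modes proportional to
$N$ is almost marginal. Once the distance from threshold exceeds $O(1/N^2)$,
these modes are slower than the amplitude of the new oscillation and cannot be
slaved to it. They can also resonate with its harmonics.

In this paper we prove a bifurcation theorem that is uniform in $N$. Suppose
that the cubic coefficient of the mean-field expansion has the supercritical
sign. Then all large networks have a locally attracting, partially synchronous
state in a fixed range above threshold. We verify the sign for weak coupling,
and for couplings $g<4/5$ under strong drive. The transition is commonly
described as supercritical, but we find that under strong drive it is
subcritical for $g>4/5$.

The proof turns the law (\ref{sw}) into a tool. The bracket is bounded away
from zero, so every resonance is damped, and inverting the linearized equation
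costs at most two discrete derivatives. A discrete Schwarzian derivative makes
the nonlinear terms gain just as many. The idea of recovering derivatives
through the Schwarzian is Herman's, who used it for circle diffeomorphisms
\cite{herman}; here the damping takes the place of an arithmetic condition on
the frequency. Stability is then deduced from the amplitude equation, in the
spirit of Crandall and Rabinowitz \cite{cr}.

Section 2 introduces the model and states the results. The event driven map is
set up in Sec.~3. In Sec.~4 we construct the partially synchronous solution up
to an exponentially small error. In Sec.~5 we analyse its stability and obtain
the exact attractor. Open problems are discussed in Sec.~6. Appendix A contains
the spectral estimates for the splay state, and Appendix B determines the sign
of the cubic coefficient.

\section{Model and main results}

The membrane potentials $u_1,\dots,u_N$ and the field $E$ obey
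\begin{equation}\label{model}
\dot u_i=a-u_i+gE,\qquad \dot E=\alpha(Q-E),\qquad
\dot Q=-\alpha Q+\frac\alpha N\sum_n\delta(t-t_n),
\end{equation}
with drive $a>1$ and coupling $0<g<1$. A neuron that reaches $u=1$ emits a
spike and is reset to $0$. The spike times of the network are $t_n$, and
$\tau_n=t_{n+1}-t_n$. Each spike adds a pulse $\alpha^2te^{-\alpha t}/N$ to
$E$. The {\it event driven map} sends the ordered potentials and $(E,Q)$ just
after one spike to their values just after the next. A splay state is a fixed
point of this map.

For $N=\infty$ the period $T$ of the splay state is the unique positive root of
\begin{equation}\label{T}
\frac T{e^T-1}-(a-1)T=g ;
\end{equation}
the left side decreases from $1$, with negative derivative. Put
\[
\gamma=\frac{g\sinh T}T,\qquad b=\frac{g(\cosh T-1)}T .
\]
Since $g/T<1/(e^T-1)$, we have $\gamma<1$ and $2b<T$. Appendix A shows that the
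mean-field instability sets in at the unique solution $(\alpha_c,\omega_c)$ of
\begin{equation}\label{thr}
\omega^2=(1-\gamma)\alpha^2+2\alpha,\qquad
1-\frac{2\alpha+1}{\alpha^2}\,\omega^2=b\,\omega\cot\frac{\omega T}2,\qquad
\pi<\omega T<2\pi .
\end{equation}

To state the sign condition, let $x$ be the number of spikes per neuron and
$V$ the potential of a neuron that is never reset. The mean-field equations,
which are the limit of Eqs.~(\ref{field}) and (\ref{R}) below, read
\begin{equation}\label{mf}
(1+\partial_t)\Big(1+\frac{\partial_t}\alpha\Big)^2(V-a)=g\frac{dx}{dt},\qquad
\big[t+\log(V-1)\big]_{x+1}=\big[t+\log V\big]_x .
\end{equation}
Look for a solution with $V$ and $dt/dx$ periodic in $x$, as a formal power
series in the amplitude $r$ of the critical mode. Solvability at third order
gives
\[
\alpha=\alpha_c+\alpha_2r^2+\cdots .
\]
The number $\alpha_2=\alpha_2(a,g)$ results from a finite calculation (see
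Sec.~4.3). Its sign does not depend on how $r$ is normalized.

\begin{theorem}\label{main}
Let $a>1$, $0<g<1$ and $\alpha_2(a,g)>0$. There are positive constants
$N_0,\varepsilon_0,c,C$, depending only on $a$ and $g$, and thresholds
$\alpha_N\to\alpha_c$, with the following property. Let $N\ge N_0$ and
$\varepsilon=\alpha-\alpha_N$. The splay state, with period $\tilde T$ and
field $\tilde E$ at the spike times, is stable for
$-\varepsilon_0\le\varepsilon<0$. For every $0<\varepsilon\le\varepsilon_0$ it
is unstable, and the event driven map has an invariant simple closed curve
$\Gamma$ such that:
\begin{enumerate}
\item[(i)] $\Gamma$ is asymptotically stable, and nearby orbits approach it at
an exponential rate of at least $c\min(\varepsilon,N^{-2})$ per unit time. The
neighbourhood and the prefactor may depend on $N$ and $\varepsilon$.
\item[(ii)] In a suitable angular coordinate, orbits on $\Gamma$ satisfy
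\[
|\phi_{n+1}-\phi_n-\Omega/N|\le\varepsilon^{N/5}
\]
for a number $\Omega\in[\pi+c,\,2\pi-c]$.
\item[(iii)] For a number $A\in[c\sqrt\varepsilon,\,C\sqrt\varepsilon]$, these
orbits satisfy
\[
|E(t_n)-\tilde E-A\cos\phi_n|\le C\varepsilon,\qquad
|N\tau_n-\tilde T|\le C\sqrt\varepsilon .
\]
\end{enumerate}
\end{theorem}

These are the defining features of partial synchronization. By (iii) the field
oscillates with an amplitude that does not vanish as $N\to\infty$, while all
intervals $\tau_n$ remain of order $1/N$, so there are no clusters. By (ii)
each neuron fires on average about $2\pi/\Omega>1$ times per oscillation of
the field. No resonant parameter values are excluded.

\begin{theorem}\label{sign}
(a) For each $a>1$, $\alpha_2>0$ for all sufficiently small $g>0$.

(b) For each $g\in(0,1)$ other than $4/5$, and all sufficiently large $a$,
$\alpha_2$ has the sign of $4-5g$.

(c) If $\alpha_2<0$, then for all large $N$ the splay state undergoes a
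subcritical Neimark--Sacker bifurcation at a value $\alpha_N\to\alpha_c$.
\end{theorem}

In Secs.~3--5, $a$ and $g$ are fixed, $\alpha$ is close to $\alpha_c$, and
$h=1/N$ is small. Constants are independent of $N$ unless stated otherwise.

\section{Event driven map}

All velocities are positive, so the neurons fire in cyclic order. Add a
passive variable with $\dot Y=E-Y$, and set $V=a+gY$ and $y=(Y,E,Q)^{\top}$.
The values just after the spikes satisfy
\begin{equation}\label{field}
y_{n+1}=e^{\tau_nM}y_n+h\alpha\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad
M=\begin{pmatrix}-1&1&0\\0&-\alpha&\alpha\\0&0&-\alpha\end{pmatrix}.
\end{equation}
Between resets $V-u_i$ decays as $e^{-t}$. The neuron reset at $t_n$ thus has
potential $V(t)-V_ne^{t_n-t}$, and it fires at $t_{n+N}$ precisely when
\begin{equation}\label{R}
R_n:=Z^1_{n+N}-Z^0_n=0,\qquad Z^u_n=t_n+\log(V_n-u),\quad u=0,1 .
\end{equation}

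For constant intervals $\tau_n=h\tilde T$, the fixed point $\tilde y$ of
(\ref{field}) is analytic in $(h,\tilde T,\alpha)$. At $h=0$ it equals
$(1,1,1)^\top/\tilde T$, and (\ref{R}) reduces to (\ref{T}). The implicit
function theorem gives a splay state, analytic in $(h,\alpha)$, with
$\tilde T\to T$. This is the state meant in the theorems. We write
\[
\tau_n=h\tilde Te^{q_n},\qquad
X_n=(q_n,\dots,q_{n+N-2},y_n)\in\mathbb R^{N+2}.
\]
When $q$ and $y-\tilde y$ are small, $\partial R_n/\partial q_{n+N-1}\ge ch$.
So, near any such solution, (\ref{field}) and (\ref{R}) define an analytic map
$X_{n+1}=\cP(X_n)$.

The vector $X_n$ determines the potentials and $y$ after spike $n+N-1$, and
can be recovered from them by running the network backwards. Resets are
transversal, so this is a smooth change of coordinates. Hence $\cP$ is the
event driven map, extended by the variable $Y$. Along a bounded complete
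orbit, $Y$ is determined by the past of $E$, and therefore by the physical
state. Consequently, an attracting invariant closed curve of $\cP$ projects
one-to-one onto such a curve for the event driven map. It suffices to study
$\cP$.

Let $\sigma$ be the shift, $(\sigma f)_n=f_{n+1}$, and define
\[
\nabla=\frac{\sigma-1}h,\qquad D=\sigma^N-1,\qquad
J=(1+\nabla)^{-1},\qquad \mu=\frac{1+\sigma}2 .
\]
We identify a shift-invariant operator with its {\it symbol}, the factor by
which it multiplies $e^{\lambda nh}$. Symbols are $2\pi iN$-periodic in
$\lambda$. For instance, $\nabla=(e^{\lambda h}-1)/h$ and $D=e^\lambda-1$.

Let $\Psi$ be the impulse response of $(1+\partial_t)(1+\partial_t/\alpha)^2$,
so that $V_n=a+gh\sum_{j\ge0}\Psi(t_n-t_{n-j})$. A perturbation
$\delta t_n=e^{\lambda nh}$ of the splay state gives $\delta V=v\,\delta t$,
$\delta R=d\,\delta t$ and $\delta q=\nabla\delta t/\tilde T$, where
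\begin{equation}\label{d}
v(\lambda)=gh\sum_{j\ge0}\Psi'(jh\tilde T)(1-e^{-\lambda hj}),\qquad
d(\lambda)=e^\lambda\Big(1+\frac v{\tilde V-1}\Big)-\Big(1+\frac v{\tilde V}\Big).
\end{equation}
Eliminating $y$ and the shifted copies of $q$ shows that the multipliers
$e^{\lambda h}$ of $\cP$ with $\re\lambda\ge0$ correspond, with multiplicity,
to the zeros of
\[
\Delta=(1+\nabla)^2\,d/\nabla .
\]

\begin{lemma}\label{lin}
There is $c_0>0$ such that the following holds for $\alpha$ in a fixed
neighbourhood of $\alpha_c$ and all large $N$.

(a) $\Delta$ has a simple zero $\lambda_1(\alpha)$, analytic in $\alpha$
uniformly in $N$, with $\partial_\alpha\re\lambda_1\ge c$. It crosses the
imaginary axis at a value $\alpha_N\to\alpha_c$, and
$\lambda_1(\alpha_N)\to i\omega_cT$. Modulo $2\pi iN$, there is no zero other
than $\lambda_1,\bar\lambda_1$ in $\re\lambda\ge-c_0h^2$.

(b) Let $m=J^2(\nabla-\nabla(\lambda_1))(\nabla-\nabla(\bar\lambda_1))$. On the
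strip $|\re\lambda|\le c_0h^2$, the symbols $Jm/\Delta$ and $Dm/\Delta$ are
$O(1)$, and their derivatives in $\lambda$ and $\alpha$ are
$O((1+|\lambda|)^2)$. Both $m/\Delta$ and $\Delta/m$ are $O(N)$ there.
\end{lemma}

The proof is given in Appendix A. It is there that the law (\ref{sw}) enters.

\section{Partially synchronous solution}

We use $p=(1+\nabla)q$ as the unknown and seek it in the form
\[
p_n=p(\phi_n),\qquad \phi_n=\phi+n\Omega h,\qquad
p(\phi)=\sum_k\hat p_ke^{ik\phi},
\]
with $\Omega$ close to $\omega_cT\in(\pi,2\pi)$. A symbol $B$ acts on such
profiles by multiplying $\hat p_k$ by $B(ik\Omega)$.

\subsection{Function spaces}

For $\varrho\ge1$, let $\cA_\varrho$ be the Banach algebra of profiles with
norm
\[
\|p\|_\varrho=\sum_k\varrho^{|k|}(1+7|k|)^3|\hat p_k| .
\]
Linearizing about a profile produces operators $B=\sum_ke^{ik\phi_n}B_k$ on
sequences, where each $B_k$ is a symbol on the strip of Lemma~\ref{lin}, not
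necessarily analytic. We give them the norm
\[
\|B\|_\varrho=\sum_k\varrho^{|k|}\Big[(1+7|k|)^3\sup|B_k|
+\sup\frac{|\operatorname{grad}B_k(\lambda)|}{(1+|\lambda|)^2}\Big].
\]
Moving a symbol past $e^{ij\phi_n}$ replaces $\lambda$ by $\lambda+ij\Omega$,
and $\Omega<7$, so this norm is submultiplicative. By Plancherel's theorem on
the line $\re\lambda=-\eta$, it dominates the operator norm on
\[
\ell^2_\eta=\{f:(e^{\eta nh}f_n)\in\ell^2(\mathbb Z)\},\qquad
0\le\eta\le c_0h^2 .
\]

Call a symbol {\it tame} if it is $O(1)$ on the strip and its first
derivatives in $\lambda$ and in the parameters $(\Omega,\alpha)$ are
$O((1+|\lambda|)^2)$. Examples are $\sigma$, $\sigma^N$, $J$, $m$ and
$D/\nabla=h\sum_{j=0}^{N-1}\sigma^j$. Call a map $\cF(p)$ {\it regular} if it
is built from $p$ by a fixed number of operations of three kinds:
\begin{itemize}
\item applying a tame symbol;
\item applying pointwise a function of previously built quantities that is
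analytic near their splay values, jointly with $\alpha$ and with $h$ near $0$;
\item solving $F=F_0+B(\beta F)$ by its Neumann series, where $B$ is tame,
$F_0$ and $\beta$ are regular, and $\beta$ vanishes at $p=0$.
\end{itemize}
Because the above norms are algebra norms, each operation preserves the
following properties. They therefore hold for every regular map, with constants
independent of $N$ and $\varrho$.
\begin{enumerate}
\item[(P1)] $\cF$ is analytic and bounded on a ball of fixed radius in
$\cA_\varrho$, and also in the unweighted norm $\sum|\hat p_k|$.
\item[(P2)] The differential given by the chain rule satisfies
$\|\cF'(p)-\cF'(0)\|_\varrho\le C\|p\|_\varrho$, and $\cF'(0)$ is a tame symbol.
\item[(P3)] For $p$ in a fixed ball of $\cA_1$, $\cF(p)$ is Lipschitz in
$(\Omega,\alpha)$ in the unweighted norm.
\end{enumerate}
For (P3), note that $B(ik\Omega)$ has $\Omega$-derivative $O((1+|k|)^3)$, which
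is absorbed by the weight.

Let $\cR^0$ be the class of regular maps, and $\cR^1=J\cR^0$ the class of those
$\cF$ for which $\nabla\cF$ is regular too. We use three rules.
\begin{itemize}
\item Tame symbols preserve $\cR^1$.
\item $h\cR^0\subset\cR^1$, since $h\nabla=\sigma-1$.
\item If $f$ is analytic and $F\in\cR^1$, then $f(F)\in\cR^1$. If also
$\nabla F\in\cR^1$, then $\nabla f(F)\in\cR^1$. Both statements follow from
$\nabla f(F)=\int_0^1f'(F+\vartheta h\nabla F)\,d\vartheta\;\nabla F$.
\end{itemize}

Clearly $q=Jp\in\cR^1$. The bounded solution of (\ref{field}) satisfies
\[
y=\tilde y+h(\sigma-e^{h\tilde TM})^{-1}
\Big[\frac{e^{\tau M}-e^{h\tilde TM}}h\,y\Big],
\]
so it is regular. By (\ref{field}), $\nabla y$ is an analytic function of
$(q,y,h)$. Hence $y\in\cR^1$, and then $\nabla y\in\cR^1$. Finally,
\[
R=(D/\nabla)(\tilde Te^q)+\sigma^N\log(V-1)-\log V\ \in\ \cR^1 .
\]

\subsection{Compensation of the small divisors}

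The equation $R=0$ is not suited to iteration, because the inverse of its
linear part is not bounded uniformly in $N$. We transform it. Set
\[
w^u=\log(\nabla Z^u/\tilde T),\qquad
S(w)=(\nabla^2+3\nabla+3)w-\tfrac12\mu\big[(\nabla w)^2\big].
\]
The terms $\nabla^2w-\frac12\mu[(\nabla w)^2]$ are a discrete Schwarzian
derivative of $Z$. The lower-order terms are there to make the transformation
invertible. Define
\begin{equation}\label{E}
\cE=\sigma^NS(w^1)-S(w^0)+R/\tilde T .
\end{equation}

\begin{lemma}\label{schw}
(a) $\tilde T\cE=\cC R$, where $\cC$ is a linear difference operator with
coefficients depending on $p$. For small $\|p\|_1$, it has a uniformly bounded
inverse on $\cA_1$ and on $\ell^2_\eta$.

(b) There is a regular map $\cN$, with $\cN(0)=0$ and $\cN'(0)=0$, such that
\begin{equation}\label{semi}
(m/\Delta)\,\cE=mp-\cN(p).
\end{equation}
\end{lemma}

\begin{proof}
We first prove the cancellation
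\begin{equation}\label{cancel}
S(w^u)-S(q)\in\cR^1,\qquad u=0,1 .
\end{equation}
The time derivative of $t+\log(V-u)$ is $e^{L(y)}$, where
\[
L(y)=\log\frac{a-u+gE}{a-u+gY}.
\]
Hence $w^u=q+\ell$, where $\ell_n$ is the logarithm of the time average of
$e^L$ over $[t_n,t_{n+1}]$. The function $L$ does not involve $Q$, so it does
not jump at the spikes. With $H(y)=\tilde T\,L'(y)My$, Taylor's formula gives
\[
\ell\in L(y)+\tfrac h2e^qH(y)+h^2\cR^1,\qquad
\nabla L(y)\in e^qH(y)+h\cR^1 .
\]
Therefore
\begin{equation}\label{dl}
\nabla\ell\in\mu(e^qH)+h\cR^1\subset e^qH+h\cR^0 .
\end{equation}
In particular $\ell$ and $\nabla\ell$ belong to $\cR^1$. Next,
$\nabla(e^qH)=H\nabla e^q+(\sigma e^q)\nabla H$, where $\nabla H\in\cR^1$ and
$\nabla e^q\in e^q\nabla q+h\cR^0$. Using the two forms of (\ref{dl}) in turn,
we find
\[
\nabla^2\ell\equiv\mu(e^qH\,\nabla q)\equiv\mu(\nabla\ell\,\nabla q)
\pmod{\cR^1}.
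\]
This proves (\ref{cancel}), because
\[
S(q+\ell)-S(q)=\big[\nabla^2\ell-\mu(\nabla\ell\,\nabla q)\big]
+3\nabla\ell+3\ell-\tfrac12\mu\big[(\nabla\ell)^2\big].
\]

(a) Let $\xi=\sigma^Nw^1-w^0$. Then
\[
\nabla R=\tilde T(1+\beta_0)\xi,\qquad
\cE=(\nabla^2+3\nabla+3)\xi-\mu(\beta_1\nabla\xi)+R/\tilde T,
\]
where $1+\beta_0=\int_0^1e^{w^0+\vartheta\xi}d\vartheta$ and
$\beta_1=\frac12\nabla(\sigma^Nw^1+w^0)$. Both $\beta_0$ and $\beta_1$ are
regular and vanish at $p=0$. Eliminating $\xi$ defines $\cC$, which equals
$(1+\nabla)^3$ at $p=0$. To invert it, read the two equations as a first-order
system for $(R,\xi,\nabla\xi)$ with forcing $\cE$. Its constant matrix has the
triple eigenvalue $-1$, and the remaining terms have norm $O(\|p\|_1)$. A
Neumann series gives the inverse.

(b) By (\ref{cancel}), $\cE\in D\,S(q)+\cR^1$. By (a) and (\ref{d}), the linear
part of $\cE$ is $(1+\nabla)^3(d/\nabla)q=\Delta p$. Thus
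\[
\cE=\Delta p-\tfrac12D\mu\big[(\nabla q)^2\big]+Jf(p),
\]
where $f$ is regular and has no constant or linear part. Now multiply by
$m/\Delta$. The symbols $Dm/\Delta$ and $Jm/\Delta$ are tame by
Lemma~\ref{lin}(b), and (\ref{semi}) follows.
\end{proof}

Until this last multiplication, only finite differences and convolutions with
exponentially decaying kernels occur. The identities for $\cE$ therefore hold
for all small bounded sequences $p$, and their linearizations hold on
$\ell^2_\eta$.

\subsection{Amplitude equation}

Fix a small $\delta\in(0,1)$, to be specified in Sec.~5.1, and restrict the
parameters to $|\lambda_1-i\Omega|\le\delta/4$. Let $\theta_0$ be a smooth even
cutoff, supported in $(-\delta,\delta)$ and equal to $1$ on
$[-\delta/2,\delta/2]$. Let $\theta$ be the $2\pi iN$-periodic extension of
$\theta_0(\im\lambda-\Omega)+\theta_0(\im\lambda+\Omega)$. Then
$G=(1-\theta)/m$ is tame. Consider
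\begin{equation}\label{fp}
p=ze^{i\phi}+\bar ze^{-i\phi}+G\,\cN(p).
\end{equation}
By (P1) there is $r_1\in(0,1)$, independent of $N$, such that for
$|z|=r\le r_1$ this equation is solved by contraction, with
\begin{equation}\label{decay}
\|p\|_\varrho\le C\varrho r\qquad\text{for all }1\le\varrho\le r_1/r .
\end{equation}
The solution is real. It extends analytically to independent values of $z$ and
$\bar z$, and by (P3) it is Lipschitz in $(\Omega,\alpha)$.

Write $m(i\Omega)=m_1(i\Omega-\lambda_1)$, where $|m_1|$ is bounded above and
below. Translation invariance in $\phi$ forces the first harmonic of $\cN(p)$
to have the form
\[
m_1\,z^2\bar z\,\Lambda(z\bar z;\Omega,\alpha).
\]
By Cauchy's estimates, $\Lambda$ is analytic in its first argument and
Lipschitz in the others, uniformly in $N$. The harmonics $\pm1$ of $mp-\cN(p)$
vanish when
\begin{equation}\label{amp}
i\Omega=\lambda_1(\alpha)+r^2\Lambda(r^2;\Omega,\alpha).
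\end{equation}
By Lemma~\ref{lin}(a), $(\Omega,\alpha)\mapsto i\Omega-\lambda_1(\alpha)$ is a
local diffeomorphism, uniformly in $N$. So (\ref{amp}) has a solution
$(\Omega(r),\alpha(r))$, Lipschitz in $r^2$ and with $\alpha(0)=\alpha_N$, on an
interval $0\le r\le r_0$ independent of $N$.

The value $\Lambda(0;\Omega(0),\alpha_N)$ involves only finitely many Taylor
coefficients and the symbols at $0,\pm i\Omega,\pm2i\Omega$. It is independent
of $\delta$ and converges to a number $\Lambda_0$ as $h\to0$. At $h=0$, where
$\nabla=d/dx$, Eqs.~(\ref{field}) and (\ref{R}) become (\ref{mf}), and the
identities of Lemma~\ref{schw} hold for formal power series in $r$ whose
coefficients are trigonometric polynomials. Hence the expansion of Sec.~2
exists, and
\begin{equation}\label{a2}
\alpha_2=-\frac{\re\Lambda_0}{\partial_\alpha\re\lambda_1}
\qquad(h=0,\ \alpha=\alpha_c).
\end{equation}
If $\alpha_2>0$, it follows that, for small $r_0$ and large $N$,
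\begin{equation}\label{eps}
\re\lambda_1\ge\tfrac34|\re\Lambda_0|\,r^2,\qquad
cr^2\le\alpha(r)-\alpha_N\le Cr^2 .
\end{equation}
By continuity, $\alpha(r)$ then covers an interval
$(\alpha_N,\alpha_N+\varepsilon_0]$ with $\varepsilon_0$ independent of $N$.

From now on $z=r>0$. Call a quantity {\it polynomial} if it is at most
$(N/r)^C$, and {\it negligible} if it is at most $(N/r)^C(r/r_1)^N$, for some
constant $C$. Only finitely many such constants will occur. Taking
$r_0\le r_1^4$ and then $N_0$ large makes all negligible quantities smaller than
$r^{N/2}$, and smaller than all the inverse polynomial quantities that we meet.

By (\ref{fp}),
\[
mp-\cN(p)=m(re^{i\phi}+re^{-i\phi})-\theta\,\cN(p).
\]
Now $\theta(ik\Omega)\ne0$ requires $k=\pm1$ or $|k|\ge N-1$. The harmonics
$\pm1$ vanish by (\ref{amp}). The others are negligible in $\cA_1$, by
(\ref{decay}) with $\varrho=r_1/r$. Lemmas \ref{lin}(b) and \ref{schw} now show
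that $\|R\|_1$ is negligible. Therefore the curve
\[
K(\phi)=\big(q(\phi),\,q(\phi+\Omega h),\dots,q(\phi+(N-2)\Omega h),\,y(\phi)\big)
\]
is almost invariant:
\begin{equation}\label{almost}
\cP(K(\phi))-K(\phi+\Omega h)\quad\text{is negligible in }C^1 .
\end{equation}
Here we used $\partial R_n/\partial q_{n+N-1}\ge ch$. The same bound shows that
$\cP$ is defined, with polynomial $C^2$ norm, within an inverse polynomial
distance of $K$.

In $C^3$ we have $q(\phi)=2r\re[J(i\Omega)e^{i\phi}]+O(r^2)$. Two coordinates
of $K$ whose arguments differ by about $\pi/2$ thus trace a nearly circular
curve of radius comparable to $r$. So $K$ is embedded. It has tubular
coordinates on a tube of inverse polynomial radius, with polynomial $C^2$
bounds.

\section{Stability analysis}

Assume $\alpha_2>0$, and put
\[
\eta=\min\big(c_0h^2,\ \tfrac12|\re\Lambda_0|\,r^2\big).
\]
We show that, along $K$, all directions but one decay at least as fast as
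$e^{-\eta nh}$.

\subsection{The linearized equation}

\begin{lemma}\label{inv}
For small $r_0$, large $N$, $0<r\le r_0$ and any initial phase $\phi$, the
operator $R'(p)$ is invertible on $\ell^2_\eta$, and its inverse has polynomial
norm.
\end{lemma}

\begin{proof}
By Lemma~\ref{schw}(a), $\tilde T\cE'(p)$ differs from $\cC R'(p)$ by a term
proportional to $R$, which is negligible. By (\ref{semi}) it is therefore
enough to invert $m-B$, where $B=\cN'(p)$.

Let $W=B(1-GB)^{-1}$. If $r_1$ is small, (P2) and (\ref{decay}) give
$\|W\|_\varrho\le C_\delta\varrho r$ for $1\le\varrho\le r_1/r$. Since
$mG=1-\theta$,
\[
(m-B)(1-GB)^{-1}=m-\theta W .
\]
On the line $\re\lambda=-\eta$, taken modulo $2\pi iN$, separate the two arcs
$|\im\lambda\mp\Omega|<\delta$ from their complement. The operator $m-\theta W$
is block triangular for this splitting. Its block on the complement is $m$,
which is bounded below there.

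In the block on the arcs, a coefficient $W_k$ contributes only if
$k\in\{0,\pm2\}$ or $|k|\ge N-3$. The latter terms are negligible. Up to
conjugation by constant phases, the former act as multiplication by the
$2\times2$ matrix
\[
\mathsf M_{jk}(\lambda)=\delta_{jk}\,m(\lambda+ij\Omega)
-\theta_0(\im\lambda)\,W_{j-k}(\lambda+ik\Omega),\qquad j,k=\pm1,
\]
where $\re\lambda=-\eta$ and $|\im\lambda|<\delta$.

Differentiating (\ref{fp}) shows that $\mathsf M(0)$ is the Jacobian, with
respect to $(z,\bar z)$, of the harmonics $\pm1$ of $mp-\cN(p)$. Divide the two
rows by $m_1$ and $\bar m_1$. By (\ref{amp}),
\[
\mathsf M(0)=-r^2\begin{pmatrix}\Lambda_*&\Lambda_*\\
\bar\Lambda_*&\bar\Lambda_*\end{pmatrix},\qquad
\Lambda_*=\frac{\partial(r^2\Lambda)}{\partial(r^2)} .
\]
Here $\Lambda_*$ is as close to $\Lambda_0$ as we wish. The norm of $W$
controls the gradients of its coefficients, so
\[
\|\mathsf M(\lambda)-\mathsf M(0)-\lambda I\|\le(C\delta+C_\delta r)|\lambda|,
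\]
with $C$ independent of $\delta$. Since $\det\mathsf M(0)=0$, we obtain
\[
\big|\det\mathsf M(\lambda)-\lambda(\lambda-2r^2\re\Lambda_*)\big|
\le(C\delta+C_\delta r)\,|\lambda|\,(|\lambda|+r^2).
\]
By (\ref{a2}), $\re\Lambda_0<0$. The choice of $\eta$ thus gives
$|\lambda-2r^2\re\Lambda_*|\ge c(|\lambda|+r^2)$ on our line, with $c$
depending only on $\Lambda_0$. Choose first $\delta$ and then $r_0$ small. Then
$|\det\mathsf M|\ge\frac c2|\lambda|(|\lambda|+r^2)$, and hence
$\|\mathsf M^{-1}\|\le C/\eta$. This bound is polynomial, so the negligible
terms can be restored.
\end{proof}

\subsection{Counting the slow directions}

Let $A_n=\cP'(K(\phi_n))$, and consider $\delta X_{n+1}-A_n\delta X_n=f_n$ in
$\ell^2_\eta$. The $q$-components of $\delta X$ are shifts of one sequence
$\delta q$, up to sums of at most $N$ shifts of $f$. The $y$-component is then
fixed by the stable recursion obtained from (\ref{field}). The remaining
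equation is, up to a negligible change of coefficients,
\[
R'(p)(1+\nabla)\delta q=\tilde f,\qquad \|\tilde f\|\le N^C\|f\| .
\]
By Lemma~\ref{inv}, $\sigma-A$ has an inverse of polynomial norm on
$\ell^2_\eta$.

A Neumann series shows that this remains true when $\eta h$ is changed by an
inverse polynomial amount. Hence the Green function satisfies
\begin{equation}\label{green}
\|\mathcal G(n,j)\|\le P\,e^{-\eta h(n-j)-|n-j|/P}
\end{equation}
for some polynomial $P$. Recall that a linear recursion with bounded
coefficients has an exponential dichotomy on $\mathbb Z$ if and only if every
bounded forcing gives a unique bounded solution \cite[Thm.~7.6.5]{henry}. By
(\ref{green}), this applies to the recursion with coefficients
$e^{\eta h}A_n$. So there are invariant projections $\Pi_n$ with the following
properties: solutions in $\ker\Pi_n$ obey the bound (\ref{green}) forwards in
time, and solutions in the range of $\Pi_n$ obey it backwards.

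\begin{lemma}\label{rank}
$\Pi_n$ has rank one, and $(1-\Pi_n)K'(\phi_n)$ is negligible.
\end{lemma}

\begin{proof}
By (\ref{almost}), the bounded sequence $K'(\phi_n)$ solves the recursion with
negligible forcing. Project onto $\ker\Pi_n$ and sum from $-\infty$ using
(\ref{green}). This proves the second assertion, and shows that $\Pi_n\ne0$.

Now fix $N$. Each $A_n$ is continuous in $r$, as is $\eta$, and (\ref{green})
is locally uniform in $r\in(0,r_0]$. As $r'\to r$, limits of vectors in the
kernel or the range of $\Pi_0(r')$ obey the corresponding bounds at $r$. They
therefore lie in the kernel or the range of $\Pi_0(r)$. The two dimensions add
up to $N+2$, so the rank does not depend on $r$. We may compute it as $r\to0$,
with constants that depend on $N$.

At $\alpha_N$, the multipliers $e^{\pm i\Omega h}$ are simple and are not roots
of unity of order at most four. All other multipliers lie inside the unit
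circle. The centre manifold and normal form theorems \cite[Chs.~4--5]{kuz}
then provide, for $\alpha$ near $\alpha_N$, a locally invariant, attracting
surface on which $\cP$ reads
\[
\zeta\mapsto\zeta\exp\big[h(\lambda_1+\tilde\Lambda|\zeta|^2)\big]+O(|\zeta|^4).
\]
By (\ref{almost}), $K$ lies within $O(r^5)$ of this surface. To first order $K$
is spanned by the critical eigenvectors, so on it $|\zeta|=c_Nr+O(r^2)$ with
$c_N>0$. The increments of $\log|\zeta|$ along the sequence $K(\phi_n)$ average
to zero. Hence
\begin{equation}\label{ns}
c_N^2r^2\re\tilde\Lambda=-\re\lambda_1+O(r^3).
\end{equation}
The logarithm of the Jacobian on the surface is therefore
\[
2h\big(\re\lambda_1+2|\zeta|^2\re\tilde\Lambda\big)+O(r^3)
=-2h\re\lambda_1+O(r^3).
\]
In coordinates adapted to the surface, $A_n$ is block triangular up to
$O(r^5)$, with a uniformly contracting second block. So the last expression is
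also the sum of the two largest Lyapunov exponents of $(A_n)$. By (\ref{eps})
it is less than $-2\eta h$ for small $r$. All exponents in the range of $\Pi_n$
exceed $-\eta h$, so the rank is at most one.
\end{proof}

The derivation of (\ref{ns}) does not use the sign of $\alpha_2$. Together with
(\ref{amp}) and (\ref{a2}), it shows that $\alpha_2<0$ implies
$\re\tilde\Lambda>0$ for large $N$. This proves Theorem~\ref{sign}(c).

\subsection{The invariant curve}

We now complete the proof of Theorem~\ref{main}. The assertions about the splay
state follow from Lemma~\ref{lin}(a).

By Lemma~\ref{rank} and (\ref{almost}), $A_n$ maps $\Pi_nK'(\phi_n)$ to
$\Pi_{n+1}K'(\phi_{n+1})$, up to a factor negligibly different from $1$. In view
of (\ref{green}), products of polynomially many consecutive $A_n$ are thus
polynomially bounded. Moreover, a product of $n$ of them has a component normal
to $K$ of norm at most $P_1e^{-\eta hn}$, plus a negligible term, where
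$P_1\ge1$ is polynomial.

Let $n_0$ be the least integer with $e^{\eta hn_0/2}\ge40P_1$, and put
$\kappa=e^{-\eta hn_0/2}/10$. Both $n_0$ and $1/\kappa$ are polynomial. By the
discrete Gronwall inequality, $\cP,\dots,\cP^{n_0}$ are defined, with
polynomial $C^2$ norms, on a tube of inverse polynomial radius around $K$. In
tubular coordinates $(\phi,\mathbf v)$, the map $\cP^{n_0}$ sends $(\phi,0)$ to
$(\phi+n_0\Omega h,0)$ and has derivative
\[
\begin{pmatrix}1&U_1\\0&U_2\end{pmatrix},\qquad
\|U_1\|\ \text{polynomial},\quad \|U_2\|\le\kappa/4,
\]
at that point, up to negligible errors. Rescale $\mathbf v$ by a polynomial
factor so that $\|U_1\|\le\kappa/4$. Then shrink the tube by a polynomial
factor so that, throughout it, each block of the derivative is within $\kappa$
of the corresponding block of $\operatorname{diag}(1,0)$. This tube is mapped
into itself.

Since $\kappa\le1/10$, the image of a $1$-Lipschitz graph over $\phi$ is again
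such a graph. The vertical distance from a point to a graph is multiplied by at
most $2\kappa$. The graph transform \cite{hps} is therefore a contraction. Its
fixed graph $\Gamma$ is the maximal invariant set of $\cP^{n_0}$ in the tube,
and it is negligibly close to $K$. By (\ref{almost}), $\cP(\Gamma)$ also lies
in the tube. It is invariant under $\cP^{n_0}$, so it is contained in $\Gamma$,
and hence equal to $\Gamma$.

The distance to $\Gamma$ decays at least as fast as $e^{-\eta nh/2}$, while
$t_n-t_0$ is comparable to $nh$. With (\ref{eps}), this proves (i). Statement
(ii) follows from (\ref{almost}), since negligible quantities are at most
$r^{N/2}\le\varepsilon^{N/5}$ for small $\varepsilon_0$. Finally, $q$ and $E$
are regular functions of $p=2r\cos\phi+O(r^2)$. At threshold, the linear
response of $E$ to $q$ tends to $-T^{-1}(1+i\omega_c/\alpha_c)^{-2}\ne0$ as
$h\to0$. A shift of the origin of $\phi$ gives (iii). \qed

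\section{Conclusions}

Near a supercritical onset, partial synchronization is a local attractor of all
large LIF networks, on a range of pulse widths that does not shrink with $N$.
The short-wavelength damping (\ref{sw}) vanishes in the thermodynamic limit.
It is nevertheless strong enough to control the resonances with the harmonics
of the collective oscillation. The only harmonics that it leaves uncontrolled
have order at least $N-1$, and they perturb the rigid rotation by an
exponentially small amount.

Several questions remain open. We have bounded the rate of attraction from
below, but have not shown that the Lyapunov spectrum on $\Gamma$ keeps the
shape (\ref{sw}). The neighbourhood of attraction that we obtain shrinks with
$N$, and exponentially weak locking on $\Gamma$ is not excluded. The sign of
$\alpha_2$ has been determined only in the two regimes of Theorem~\ref{sign},
and we do not identify the attractor reached after a subcritical transition.
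Finally, other discontinuous velocity fields obey the same law (\ref{sw}), so
it is natural to ask whether the cancellation (\ref{cancel}) extends to them.

\appendix

\section{Spectrum of the splay state}

Here we prove Lemma~\ref{lin}. The function $\Psi$ and its derivatives decay
exponentially, with $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=\alpha^2$.

\subsection{Long wavelengths}

Put $s=\lambda/T$ and $\mathsf L(s)=(1+s)(1+s/\alpha)^2$. As $h\to0$, the
Riemann sum $v$ tends to $-gs/(T\mathsf L(s))$. The convergence is locally
uniform in a half-plane $\re\lambda>-c$, for $\alpha$ in a complex
neighbourhood of $\alpha_c$. Since $1/\tilde V\to1-e^{-T}$ and
$1/(\tilde V-1)\to e^T-1$,
\[
d\to(e^\lambda-1)\frac{\chi(s)}{\mathsf L(s)},\qquad
\chi(s)=\mathsf L(s)-\gamma s-bs\coth\frac{sT}2 .
\]
The zeros of the limit of $d/\nabla$ are those of $\chi$, and $\chi=0$ is the
eigenvalue equation of \cite{av}. With
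$\omega_\alpha^2=(1-\gamma)\alpha^2+2\alpha$,
\[
\chi(i\omega)=1-\frac{2\alpha+1}{\alpha^2}\omega^2-b\omega\cot\frac{\omega T}2
+\frac{i\omega}{\alpha^2}(\omega_\alpha^2-\omega^2).
\]
As $\chi(0)=1-2b/T>0$, the only possible imaginary zeros are
$\pm i\omega_\alpha$. There
\[
\chi(i\omega_\alpha)=1-U-b\,\omega_\alpha\cot\frac{\omega_\alpha T}2,\qquad
U=(2\alpha+1)\Big(1-\gamma+\frac2\alpha\Big)>4 .
\]
This is negative for $\omega_\alpha T\le\pi$ and tends to $+\infty$ as
$\omega_\alpha T\uparrow2\pi$. In between, compare logarithmic derivatives with
respect to $\log\alpha$. That of $U-1$ is less than $U/(U-1)<4/3$. That of
$\omega_\alpha|\cot(\omega_\alpha T/2)|$ is at least
$\frac12(1+\omega_\alpha T/|\sin\omega_\alpha T|)>2$. So $\chi(i\omega_\alpha)$
has a positive $\alpha$-derivative at each of its zeros in this range. Hence
there is exactly one zero, $\alpha_c$, as claimed in (\ref{thr}).

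For $\alpha<\alpha_c$, apply the argument principle in the right half-plane.
Going up the imaginary axis from $0$, the argument of $\chi$ passes from $0$ to
$\pi$ at $i\omega_\alpha$. Beyond that point $\im\chi<0$. The small detours to
the right of the poles $2\pi in/T$ also pass through the lower half-plane,
because the residues are negative multiples of $i$. On semicircles of radius
$(2n+1)\pi/T\to\infty$ we have $\chi\sim s^3/\alpha^2$. The argument thus gains
$3\pi+o(1)$ along the whole axis and loses $3\pi+o(1)$ on the semicircle. So
there is no zero with $\re s>0$. By continuity, the same is true at $\alpha_c$.

At $(\omega_c,\alpha_c)$ we have $\partial_\omega\im\chi\ne0$, and $\re\chi$
has a nonzero derivative along the curve $\im\chi=0$. The map
$(\omega,\alpha)\mapsto\chi(i\omega)$ therefore has a nonzero Jacobian. This
means that the zero is simple and crosses the axis transversally. By the
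preceding paragraph, it crosses from left to right.

Hurwitz's theorem now gives Lemma~\ref{lin} on any fixed bounded set of
$\lambda$. In particular, near a bounded segment of the imaginary axis,
$\Delta/m$ converges to an analytic function without zeros.

\subsection{Short wavelengths}

Let $|\im\lambda|\le\pi N$, with $|\lambda|$ larger than a large constant, and
suppose first that $-h^2\le\re\lambda\le1$. Put $e_j=\Psi'(jh\tilde T)$ for
$j\ge0$ and $e_{-1}=0$. Then $v=g(\Sigma(0)-\Sigma(\lambda))$, where
$\Sigma(\lambda)=h\sum_{j\ge0}e_je^{-\lambda hj}$, and
\[
4\sinh^2(\lambda h/2)\,\Sigma(\lambda)
=h\sum_{j\ge0}(e_{j+1}-2e_j+e_{j-1})e^{-\lambda hj}.
\]
The term $j=0$ of the sum is $\alpha^2\tilde Th+O(h^2)$. For $j\ge1$, the
second differences have size and total variation $O(h^2)$ and decay as
$e^{-chj}$. Summation by parts bounds their contribution to the sum by
$O(h/|\lambda|)$. The Euler--Maclaurin formula gives
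$\Sigma(0)=-\alpha^2\tilde Th^2/12+O(h^3)$. With $\varphi=h\im\lambda$, we obtain
\[
v=\frac{g\alpha^2\tilde T}{12N^2}\Big(\frac6{1-\cos\varphi}-1\Big)
+O(|\lambda|^{-3}).
\]
This is the expression (\ref{sw}) of \cite{opt}, with a uniform remainder. Its
leading term is positive and comparable to $|\lambda|^{-2}$.

Write $d=(1+v/(\tilde V-1))(e^\lambda-\varkappa)$. Since
$1/(\tilde V-1)>1/\tilde V$,
\[
|\varkappa|\le1-c|\lambda|^{-2},\qquad |\varkappa-1|\le C|\lambda|^{-2}.
\]
For small $c_0$ and $-c_0h^2\le\re\lambda\le1$, it follows that
\[
|d|\ge c\big(|e^\lambda-1|+|\lambda|^{-2}\big).
\]
On this part of the strip, $|\nabla|$ and $1/|J|$ are comparable to
$|\lambda|$, and $|m|$ is comparable to $1$. The function $d$ and its first
derivatives are bounded. This gives all the estimates of Lemma~\ref{lin}(b).

For $\re\lambda\ge1$, one summation by parts gives $|v|\le C(h+1/|\lambda|)$,
so $d\ne0$ there as well. \qed

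\section{Direction of the bifurcation}

Here we prove Theorem~\ref{sign}(a) and (b). All expansions are those of the
formal solution that defines $\alpha_2$.

\subsection{Reduction to a differential equation}

Let $\Omega$ be the frequency in $x$ and $\bar T$ the mean of $dt/dx$. Put
\[
\psi=\log\frac V{V-1},\qquad Z=t-\log\big(2\sinh(\psi/2)\big),\qquad
\frac{dZ}{dx}=\bar T(1+w).
\]
Thus $V=\mathcal V(\psi):=1/(1-e^{-\psi})$. The second equation of (\ref{mf})
becomes linear:
\[
Z(x+1)-Z(x)=\tfrac12\big[\psi(x+1)+\psi(x)\big].
\]
Its solution is
\[
\psi=\bar T(1+\rho\,\mathsf Kw),\qquad \rho=\frac2\Omega\tan\frac\Omega2,
\]
where $\mathsf K$ multiplies the $k$-th harmonic in $x$ by
$\tan(k\Omega/2)/(k\tan(\Omega/2))$. The first equation of (\ref{mf}) reads
\begin{equation}\label{exact}
\mathsf L(\partial_t)\big(\mathcal V(\psi)-a\big)
=\frac g{\bar T}\,\frac{1-\frac12\coth(\psi/2)\,\dot\psi}{1+w}.
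\end{equation}

At threshold, (\ref{thr}) gives $\rho=-2b/(T(U-1))$, with $U$ as in Appendix
A. Set $\beta=1/\alpha$. In case (a), as $g\to0$, we have $b,\gamma\to0$, while
$T$ and $\beta$ have positive limits. In case (b), as $a\to\infty$, we have
$T\to0$, $\gamma\to g$ and $2b/T\to g$. There $\omega_c>\pi/T$ forces
$\beta\to0$ and $U\to\infty$. In both cases $\rho\to0$. Hence $\Omega\to2\pi$,
and $\mathsf K$ tends to the identity on each harmonic.

Take as unknown parameters the relative variations of $\alpha$, $\rho$ and
$\bar T$ along the branch. The time average of (\ref{exact}) is
$\langle\mathcal V(\psi)\rangle-a=g/\bar T$. After division by
$T\mathcal V'(T)=-g/(2b)$, the relative variation of $\bar T$ enters it with
coefficient $1-2b/T$, which stays away from zero, whereas $w$ enters with
coefficients $O(\rho)$. So in the limit $\bar T$ has no relative variation. The
same holds for $\Omega$, which is an analytic function of $\rho$ near $0$.

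Now use $\alpha t$ as time, denoting derivatives by $\partial$ or by primes,
and divide (\ref{exact}) by $\alpha\rho\bar T\mathcal V'(\bar T)$. The ratios
$T^{j-1}\mathcal V^{(j)}(T)/\mathcal V'(T)$ are bounded in both limits. Hence
every Taylor coefficient of the equations for the nonzero harmonics converges
to that of
\begin{equation}\label{ode}
(\beta+\partial)(1+\partial)^2w+\text{const}=\frac{k_0+\gamma w'}{1+w},\qquad
\Big\langle\frac1{1+w}\Big\rangle=1 .
\end{equation}
The constraint is the limit of $\langle dx/dt\rangle=1/\bar T$. The parameter
$k_0=g/(\alpha\rho\bar T^2\mathcal V'(\bar T))$ is free, since $\rho$ is. Along
the branch $\gamma$ is constant, while $\beta$ and the frequency $\nu$ of $w$
are proportional to $1/\alpha$.

The linear symbol of (\ref{ode}) at frequency $\nu$ is
\[
k_0+\beta-(2+\beta)\nu^2+i\nu\,\Xi,\qquad \Xi=1+2\beta-\gamma-\nu^2 .
\]
It vanishes at threshold, where
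$\alpha\,\partial_\alpha\Xi=2(1-\gamma+\beta)>0$. Its Jacobian with respect to
$(k_0,\log\alpha)$ is thus nonzero. At frequency $2\nu$ the symbol equals
$-3\nu^2(2+\beta+2i\nu)\ne0$. The finite system that determines $\alpha_2$ is
therefore nondegenerate in the limit, and $\alpha_2/\alpha_c$, normalized by
the amplitude of $w$, converges to its value for (\ref{ode}). That value has
the sign of the coefficient of $r^2$ in $\Xi$.

\subsection{Third order}

Write $w=w_0+(re^{i\vartheta}+w_2e^{2i\vartheta}+\text{c.c.})+O(r^3)$, with
$\vartheta'=\nu$. To second order, the constraint and the second harmonic of
(\ref{ode}) give
\[
w_0=2r^2,\qquad w_2=-\frac{k_0-i\gamma\nu}{3\nu^2(2+\beta+2i\nu)}\,r^2 .
\]
Multiplying (\ref{ode}) by $w'$ and averaging, we get
\[
(1+2\beta)\langle w'^2\rangle-\langle w''^2\rangle
=\gamma\Big\langle\frac{w'^2}{1+w}\Big\rangle .
\]
To order $r^4$ we have $\langle w'^2w\rangle=\nu^2r^2(2w_0+6\re w_2)$ and
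$\langle w'^2w^2\rangle=2\nu^2r^4$. Therefore, to order $r^2$,
\[
\Xi=\frac{12\nu^2|w_2|^2}{r^2}-\gamma\big(r^2+3\re w_2\big).
\]

In case (a), $\gamma=0$ and $k_0=2(1+\beta)^2$. Thus $w_2\ne0$ and the
coefficient is positive.

In case (b), $\beta=0$, $\gamma=g$, $\nu^2=1-g$ and $k_0=2\nu^2$. Then
$k_0-i\gamma\nu=-i\nu(1+i\nu)^2$, so that $w_2=(i-\nu)r^2/(6\nu)$ and
\[
\Xi=\Big(\frac{2-g}3-\frac g2\Big)r^2=\frac{4-5g}6\,r^2 .
\]
This proves both statements. \qed

\end{document}
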